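# EXACT WORST-CASE RATES FOR THE BROWNIAN BRIDGE APPROXIMATION OF REDUCED EMPIRICAL AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent rv's whose continuous df's lie within Kolmogorov distance $\varepsilon$ of one another. Shorack (1973) showed that their reduced empirical and quantile processes tend to a Brownian bridge as $n\to\infty$ and $\varepsilon\to0$. We construct an example in which, under every coupling, the expected supremum distance from either process to a bridge is at least a constant times $\varepsilon+n^{-1/2}\log n$. We prove that no example is worse in order. The exact worst-case order is also found when each observation has its own tolerance. An application to functions of order statistics is given.

*Key words and phrases.* Non-i.i.d. empirical process, quantile process, coupling, lower bound.

## 1. Notation and results

Fix $n\ge2$. Let $\alpha_1,\dots,\alpha_n$ be independent with continuous df's $F_1,\dots,F_n$; we call this a *row*. Put
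$$\bar F=n^{-1}\sum F_i,\qquad \beta_i=\bar F(\alpha_i),\qquad G_i=F_i\circ\bar F^{-1}.$$
Then $\beta_i$ has df $G_i$, and the $G_i$ average to the identity function $\mathrm{id}$ on $[0,1]$. If $\mathbb G_n$ is the empirical df of the $\beta_i$, the *reduced empirical* and *reduced quantile processes* are
$$X_n(t)=n^{1/2}[\mathbb G_n(t)-t],\qquad Y_n(t)=n^{1/2}[\mathbb G_n^{-1}(t)-t],$$
with $\mathbb G_n^{-1}(0)=0$. The corresponding processes of an i.i.d. uniform sample are $U_n$ and $V_n$. We write $\rho$ for the supremum distance, $B$ and $B'$ for Brownian bridges, and $c,C$ for positive universal constants.

Corollary 1 of Shorack (1973) gives versions of $X_n$ and $-Y_n$ that converge uniformly to a bridge when $\max_{i,j}\rho(F_i,F_j)\to0$. We determine how far this can be improved to a rate.

Let *tolerances* $\delta_1,\dots,\delta_n\in[0,1]$ be given, and consider rows with
$$\rho(F_i,F_j)\le\delta_i+\delta_j\qquad\text{for all }i,j. \tag{1.1}$$
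For $k\ge0$ let
$$n_k=\#\{i:2^{-k-1}<\delta_i\le2^{-k}\},\qquad e_k=2^{-k}n_k^{1/2}.$$
Arrange the $e_k$ as $e_{(1)}\ge e_{(2)}\ge\cdots$, and define
$$\gamma=\max_{r\ge1}e_{(r)}[\log(r+1)]^{1/2},\qquad \tau=n^{-1/2}(\gamma+\log n). \tag{1.2}$$

**THEOREM 1.** *For any tolerances there are a row and a df $F$ with $\rho(F_i,F)\le\delta_i$ for all $i$ (so that (1.1) holds) for which every coupling with a Brownian bridge satisfies*
$$E\rho(X_n,B)\ge c\tau\qquad\text{and}\qquad E\rho(Y_n,B)\ge c\tau .$$

The next theorem shows that this example is extremal up to a constant.

**THEOREM 2.** *Suppose a row satisfies (1.1).*

(i) *It can be coupled with an i.i.d. uniform sample so that*
$$E\rho(X_n,U_n)+E\rho(Y_n,V_n)\le C\tau .$$

(ii) *It can be coupled with bridges $B$ and $B'$ so that*
$$E\rho(X_n,B)+E\rho(Y_n,B')\le C\tau .$$

The *worst-case error* of a class of rows is the supremum over the class of the infimum over couplings of $E\rho(X_n,B)$.

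**COROLLARY 1.** *Let $0\le\varepsilon\le1$. Up to universal factors, the worst-case error is*

(i) *$\varepsilon+n^{-1/2}\log n$ for the rows with $\max_{i,j}\rho(F_i,F_j)\le\varepsilon$;*

(ii) *$\varepsilon^{\min(1,p/2)}+n^{-1/2}\log n$ for the rows with $n^{-1}\sum\rho(F_i,F)^p\le\varepsilon^p$ for some df $F$, where $0<p<\infty$;*

(iii) *$\varepsilon(\log\log\varepsilon^{-1})^{1/2}+n^{-1/2}\log n$ for the rows satisfying (1.1) with $\delta_i=\min\{1,\varepsilon(n/i)^{1/2}\}$, provided $n^{-1/2}\le\varepsilon\le1/16$.*

*The same is true with $Y_n$ in place of $X_n$.*

**REMARK 1.** For $\varepsilon=0$ the upper bounds are due to Komlós, Major and Tusnády (1975) and Csörgő and Révész (1978), and we use both. Two different bridges are needed even then, by Kiefer (1970).

For unequal df's, Neuhaus (1975) extended Shorack's weak convergence theorem to vectors, and van Zuijlen (1976) and Bretagnolle (1981) gave tail bounds. Cattaneo, Feng and Underwood (2022) use Yurinskii's coupling for a non-i.i.d. process because the Hungarian construction does not apply. Roos (2010) and Han and Niles-Weed (2024) compare a heterogeneous sample with the i.i.d. sample from $\bar F$ in total variation and in $\chi^2$. Those distances are not controlled by (1.1), which permits mutually singular laws.

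We know of no earlier sharp rate in Shorack's corollary, and the two standard devices fall short of Corollary 1(i). Setting $\beta_i=G_i^{-1}(\xi_i)$ with uniform $\xi_i$ can leave an error of order $\varepsilon^{1/2}$. Completing the normal limit of $X_n$ to a bridge by adding an independent normal process gives, through the entropy bound, $\varepsilon(\log\varepsilon^{-1})^{1/2}$.

**REMARK 2.** Several ingredients are borrowed. The lower bound $n^{-1/2}\log n$ is classical for i.i.d. samples; that monotonicity alone yields it is observed in [13]. Theorem 2 uses Lindeberg's replacement method, the sequential quantile transformation of Rosenblatt (1952), the paraproduct splitting of a square, and the standard construction of a Markov chain with prescribed marginals. The new step is to turn each replacement into a flow of single observations and to route the flow so that no point of $[0,1]$ is crossed too often.

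## 2. Proofs

Write $L=\log n$, and $x\lesssim y$ for $x\le Cy$. Couplings with a common marginal will be glued without comment. We need four standard facts.

First, let $S$ be a sum of $[0,1]$-valued terms, either independent or sampled without replacement. Then
$$P(S>2ES+x)\le e^{-x},\qquad P(S<\tfrac12ES-x)\le e^{-x}. \tag{2.1}$$
This and Bernstein's inequality hold without replacement by Theorem 4 of Hoeffding (1963).

Second, the exponential inequalities of [6] and [3] provide couplings with
$$E\rho(U_n,B)\lesssim n^{-1/2}L,\qquad E\rho(V_n,B')\lesssim n^{-1/2}L. \tag{2.2}$$

Third, put $\Delta=n^{1/2}\rho(X_n,U_n)$ and $\Delta'=n^{1/2}\rho(Y_n,V_n)$. In any coupling,
$$E\Delta'\lesssim E\Delta+L,\qquad E\Delta\lesssim E\Delta'+L. \tag{2.3}$$
Indeed, apply (2.1) to the intervals whose endpoints are multiples of $1/n$. This gives an rv $K$ with $EK\lesssim L$ such that every interval $Q\subset[0,1]$ contains between $n|Q|/2-K$ and $2n|Q|+K$ points of the uniform sample. At most $\Delta$ of these points lie strictly between the $k$th order statistics of the two samples, so $\Delta'\le2(\Delta+K)$. Corresponding order statistics differ by at most $\Delta'/n$, so $\Delta\le2\Delta'+K$.

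Fourth, take at most $n$ counting processes with unit jumps, in discrete or continuous time. Let their final values be $N_t$, and suppose their final compensators $A_t$ are all at most an rv $A$. The exponential supermartingale gives $E\exp[N_t-(e-1)A_t]\le1$, so Jensen's inequality yields
$$E\max_tN_t\le2EA+L. \tag{2.4}$$

**PROOF OF THEOREM 1.** For any row, the increments of $X_n$ over the $m$ intervals $((j-1)/m,j/m]$ are at least $-n^{1/2}/m$. The least of the corresponding increments of $B$ has mean at most $-c(m^{-1}\log m)^{1/2}$. Hence
$$2E\rho(X_n,B)\ge c(m^{-1}\log m)^{1/2}-n^{1/2}/m .$$
The same argument applies to $Y_n$. Taking $m=\lceil C'n/L\rceil$ with $C'$ large gives
$$E\rho(X_n,B)\ge cn^{-1/2}L,\qquad E\rho(Y_n,B)\ge cn^{-1/2}L. \tag{2.5}$$

We now construct the row. Let $s_k=\lfloor n_k/2\rfloor$. When $s_k>0$, let $S_k$ be the union of the $2^{k+1}$ intervals of length $\eta$ centered at the odd multiples of $2^{-k-2}$ in $[0,1]$. For small $\eta$ all these intervals are disjoint. Give the uniform law on $S_k$ to $s_k$ of the indices counted by $n_k$. Give every remaining index the uniform law $F$ on $[0,1]\setminus\bigcup S_k$.

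As $\eta\to0$, the Kolmogorov distance between $F$ and the uniform law on $S_k$ tends to $2^{-k-2}$. So we may fix $\eta$ such that $\rho(F_i,F)\le\delta_i$ for all $i$.

The set $S_k'=\bar F(S_k)$ consists of $2^{k+1}$ intervals of total length $\pi_k=s_k/n$. Almost surely it contains exactly $s_k$ of the $\beta_i$. The increments of $X_n$ over these intervals therefore sum to zero. If $B_k$ is the corresponding sum for $B$, then in every coupling
$$\rho(X_n,B)\ge\max_k2^{-k-2}|B_k|\qquad\text{a.s.}$$

The $B_k$ have covariance matrix $\operatorname{diag}(\pi)-\pi\pi^T$. Since $\sum\pi_k\le\frac12$, this dominates $\frac12\operatorname{diag}(\pi)$. Let $\zeta_k$ be independent standard normal rv's. Jensen's inequality and $n_k^{1/2}\le(2s_k)^{1/2}+1$ give
$$n^{1/2}E\rho(X_n,B)\ge cE\max_ke_k|\zeta_k|-C\ge c'\gamma-C. \tag{2.6}$$
The last step uses $E\max_{j\le r}|\zeta_j|\ge c[\log(r+1)]^{1/2}$. With (2.5), this proves the assertion for $X_n$.

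Given a coupling of $Y_n$ with $B$, use (2.2) to attach a uniform sample whose $V_n$ is close to $B$, and then a bridge close to its $U_n$. By (2.3) and (2.6),
$$\gamma\lesssim n^{1/2}E\rho(Y_n,B)+L .$$
Another use of (2.5) completes the proof. $\square$

**PROOF OF THEOREM 2.** By (2.2) and (2.3) it suffices to find a coupling with $E\Delta\lesssim\gamma+L$. The mean tolerance $\bar\delta$ satisfies
$$n\bar\delta\le\sum_k\min\{n2^{-k},e_{(1)}^22^k\}\lesssim n^{1/2}\gamma. \tag{2.7}$$

Divide $(0,1]$ into equal *cells* whose number is the power of two in $(n/2,n]$. Their interior endpoints are the *grid points*. For independent observations whose average law is uniform, the largest cell count has mean $\lesssim L$, by (2.4). So only cumulative counts at grid points need to be compared.

*Step 1. A weaker bound suffices.* Suppose that every row satisfying (1.1) has a coupling with
$$E\Delta\lesssim\gamma+L+(\max_i\delta_i)^{1/2}L^{13}. \tag{2.8}$$
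If $\gamma\ge L^{13}$ we are done. Otherwise split the row according to whether $\delta_i>L^{-26}$. Since $n_k\lesssim4^k\gamma^2$, the part with the large tolerances has size $m\lesssim L^{78}$.

Apply (2.8) to each part separately, with its own reduction and its own sample size; parts of size at most one need no coupling. Passing to a part does not increase $\gamma$, and the last term of (2.8) is $\lesssim L$ for both parts. Undoing the two reductions, we replace the $\beta_i$, at cost $\lesssim\gamma+L$, by two independent i.i.d. samples of sizes $m$ and $n-m$. Their df's $H_1,H_2$ are the averages of the $G_i$ over the parts.

If both parts are nonempty, (1.1) and (2.7) give
$$\rho(H_1,H_2)\lesssim\gamma\min(m,n-m)^{-1/2}.$$
Realize the two samples as $H_1^{-1}(\xi_l)$, $l\le m$, and $H_2^{-1}(\xi_l)$, $l>m$, with i.i.d. uniform $\xi_l$. Replacing $m$ by an independent Binomial$(n,m/n)$ rv $m'$ yields the empirical df of an i.i.d. uniform sample. Apply (2.4) with $A=|m'-m|\rho(H_1,H_2)$, for which $EA\lesssim\gamma$. This costs $\lesssim\gamma+L$.

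It remains to prove (2.8), and we may assume that $n$ is large.

*Step 2. Classes and intermediate laws.* Let $a_k=2^{-k}$. Let $k_*$ be the largest $k$ with $a_k\ge\max(\bar\delta,n^{-1/2})$, and put $a_*=a_{k_*}$. For $k<k_*$ let $\mathcal C_k$ be the set of indices counted by $n_k$. Let $\mathcal C_{k_*}$ contain all other indices.

From now on class subscripts run only over the nonempty classes, of which there are at most $L$. Put $m_k=|\mathcal C_k|$ and $a=\max_ka_k$. Then $a\lesssim\max_i\delta_i+n^{-1/2}$, and
$$\rho(G_i,\mathrm{id})\le\delta_i+\bar\delta\le2a_k\quad(i\in\mathcal C_k),\qquad\sum_ka_km_k\le3na_*. \tag{2.9}$$
Also $a_km_k^{1/2}$ equals $e_k$ for $k<k_*$, and it is $\lesssim\gamma+1$ for $k=k_*$, by (2.7).

Record a sample by its vector of cell counts. For laws $\nu,\nu'$ of such vectors, let $D(\nu,\nu')$ be the minimum over couplings of the expected largest absolute difference of partial sums.

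Identify a signed measure $v$ on $(0,1]$ with the signed measure that gives mass $v(Q)$ to the unit vector of each cell $Q$. Products of these measures will mean convolutions. Let $p_i$ be the law of $\beta_i$ and $u$ the uniform law, so that $\sum p_i=nu$. For $R\subset\{1,\dots,n\}$ put $P_R=\prod_{i\notin R}p_i$. Let $\bar p_R$ be the average of the $p_i$ over $R$, with df $\bar G_R$. Define
$$\nu_N=E[P_R]\,u^N,\qquad R\text{ a uniformly random set of size }N .$$
We must bound $D(\nu_n,\nu_0)$. Note that $\nu_n=\nu_{n-1}$. Let $N_0=\lceil n/L^2\rceil$.

*Step 3. From $\nu_{N_0}$ to $\nu_0$.* Start with a uniformly random set $R$ of size $N_0$ and the observations indexed by its complement. Expose the $N_0$ uniform points $\xi$ one at a time. Replace each by $\bar G_R^{-1}(\xi)$, draw its label $i\in R$ from the conditional law of the mixture component given that value, and delete $i$ from $R$. The labels leave in uniformly random order, and the final sample has law $\nu_0$.

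A replacement alters the count at a grid point $t$ with conditional probability $|\bar G_R(t)-t|$. By (2.9),
$$\sigma^2:=n^{-1}\sum_i\rho(G_i,\mathrm{id})^2\lesssim L(\gamma+1)^2/n .$$
When $|R|=N$, Bernstein's inequality gives
$$E\max_t|\bar G_R(t)-t|\lesssim\sigma(L/N)^{1/2}+aL/N .$$
Summing over $N\le N_0$ and using (2.4),
$$D(\nu_{N_0},\nu_0)\lesssim\gamma+L+aL^2. \tag{2.10}$$

*Step 4. The other replacements as flows.* Fix $N_0<N<n$. Let $R$ now be uniformly random of size $N+1$, and let $(i,j)$ be a uniformly random pair of distinct elements of $R$. Given $R\setminus\{i\}$, the index $j$ is uniform on that set and $i$ is uniform on its complement. Expanding one factor $u=n^{-1}\sum p_l$ in $\nu_N$ therefore gives
$$\nu_N=E\Big[P_R\Big(\frac Nn\,p_ip_j+\frac{n-N}n\,p_i^2\Big)\Big]u^{N-1}.$$
Since $\nu_{N-1}=E[P_Rp_ip_j]u^{N-1}$, we obtain
$$\nu_N-\nu_{N-1}=\kappa\,E\Big[P_R\sum_{i\in R}(p_i-\bar p_R)^2\Big]u^{N-1},\qquad\kappa=\frac{n-N}{nN}\le\frac1N. \tag{2.11}$$

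Let $I,J$ denote dyadic intervals made of at least two cells. Let $\chi_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Put $d_i(I)=\int\chi_I\,d(p_i-\bar p_R)$. On the cells, $p_i-\bar p_R$ has density $\sum_Id_i(I)\chi_I/|I|$.

To each $i\in R$ and each $I$ attach a power of two $\ell_i(I)\ge|I|$. These numbers may depend on $R$, and they will be chosen in Step 6. Set
$$\psi_{i,H}=\sum_J\big(2\cdot1\{\ell_i(J)>H\}+1\{\ell_i(J)=H\}\big)\,d_i(J)\chi_J/|J| .$$
By symmetry in $I$ and $J$,
$$(p_i-\bar p_R)^2=\sum_Id_i(I)|I|^{-1}\,(\chi_Iu)\,(\psi_{i,\ell_i(I)}u). \tag{2.12}$$

Let $\xi_0,\dots,\xi_N$ be i.i.d. uniform and independent of everything else. Let $Z$ be the count vector of these points together with the $\beta_i$, $i\notin R$. Let $Z^{I,l}$ result from reflecting $\xi_l$ in the midpoint of $I$ when $\xi_l\in I$. Define
$$g_{I,l}=\frac{\kappa\,\chi_I(\xi_l)}{(N+1)|I|}\sum_{i\in R}d_i(I)\,\frac1N\sum_{l'\ne l}\psi_{i,\ell_i(I)}(\xi_{l'}).$$
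By (2.11), (2.12) and exchangeability, $(\nu_N-\nu_{N-1})f=E\sum_{I,l}g_{I,l}f(Z)$ for every function $f$. The reflection preserves the law of $\xi_l$ and changes the sign of $g_{I,l}$. Hence, with $w_{I,l}=\max(g_{I,l},0)$,
$$(\nu_{N-1}-\nu_N)f=E\sum_{I,l}w_{I,l}\,[f(Z^{I,l})-f(Z)]. \tag{2.13}$$

Define the *load* $\Lambda_N=\max_t\sum_{I\ni t}\sum_lw_{I,l}$. Steps 6 and 7 will show that, for a suitable choice of the $\ell_i(I)$,
$$E\Lambda_N\lesssim(\gamma+1+a^{1/2}L^{13})(nN)^{-1/2}. \tag{2.14}$$

*Step 5. Deduction of (2.8) from (2.14).* Put
$$\Phi(z,z')=E\sum_{I,l}w_{I,l}1\{Z=z,\ Z^{I,l}=z'\}.$$
Let $\mu^*$ be the uniform law on the finite set of count vectors. For $0<\eta<1$ and $0\le s\le1$ put
$$\mu_s=(1-\eta)[(1-s)\nu_N+s\nu_{N-1}]+\eta\mu^* .$$
By (2.13), $\mu_s$ solves the forward equation of the Markov chain with the bounded rates $(1-\eta)\Phi(z,z')/\mu_s(z)$. Run these chains in succession for $N=n-1,\dots,N_0+1$.

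A jump changes the partial sum at a grid point $t$ by at most one, and only intervals $I\ni t$ produce a change. The rate of such jumps at $z$ is therefore at most $E[\Lambda_N;Z=z]/\mu_s(z)$. This bound is free of $t$ and has mean $E\Lambda_N$ under $\mu_s$. Apply (2.4) and let $\eta\to0$:
$$D(\nu_{n-1},\nu_{N_0})\le2\sum_NE\Lambda_N+L\lesssim\gamma+L+a^{1/2}L^{13}.$$
Together with (2.10), this gives (2.8).

*Step 6. Choice of the $\ell_i(I)$.* Put $R_k=R\cap\mathcal C_k$. Call $R$ *good* if, for all $I$ and $k$,
$$\sum_{i\in R}p_i(I)\le2(N+1)|I|+6L,\qquad|R_k|\le2(N+1)m_k/n+6L .$$
Call $(\xi_l)$ *good* if each $I$ contains at most $2(N+1)|I|+6L$ of its points. By (2.1), both are good except with probability $\lesssim n^{-5}$. For any choice of the $\ell_i(I)$ we have $|\psi_{i,H}|\lesssim n$, and hence $\Lambda_N\lesssim n^2$. So the exceptional event is negligible in (2.14). For bad $R$ take $\ell_i(I)=|I|$. From now on fix a good $R$.

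Call $I$ *long* if $|I|\ge L^3/(2n)$, and *short* otherwise. A long interval has $N|I|\ge L/2$. Let $h_k$ be the largest power of two not exceeding $\max(a_km_k,L^3)/n$. Goodness and (2.9) give
$$h_k\lesssim a_*,\qquad|R_k|/N\lesssim h_k/a_k,\qquad\rho(\bar G_R,\mathrm{id})\lesssim a_* .$$

For $i\in R_k$ we thus have $|d_i(J)|\lesssim a_k$, as well as $|d_i(J)|\le(p_i+\bar p_R)(J)$. Consequently, for every length $h$ and every dyadic interval $Q$ whose length is one of the $h_j$,
$$\sum_{|J|=h}|d_i(J)|\le2,\qquad\sum_{|J|=h,\ J\cap Q\ne\emptyset}|d_i(J)|\lesssim a_k. \tag{2.15}$$
The second sum has a single term if $h\ge|Q|$. Otherwise it is at most $(p_i+\bar p_R)(Q)\lesssim a_k$.

Let $\lambda_k=N^{-1}\sum_{i\in R_k}(p_i+\bar p_R)$. Its total mass is $\lesssim h_k/a_k$, and $\lambda_k(I)\lesssim|I|$ for long $I$. Define
$$M_k(t)=\max\{\lambda_k(I)/|I|:\ I\ni t,\ |I|\ge h_k\}.$$
This function is $\lesssim1$ and is constant on each dyadic interval $Q$ of length $h_k$. Doob's $L^2$ inequality gives $\int M_k^2\lesssim h_k/a_k$, that is,
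$$\sum_{|Q|=h_k}M_k(Q)^2\lesssim1/a_k. \tag{2.16}$$

Now put
$$\varphi_k(t)=\max_{j\le k}2^{(k-j)/4}M_j(t).$$
Let $\omega_k(I)$ be the least power of two that is at least $\max(1,\sup_I\varphi_k)$. For $i\in R_k$ choose
$$\ell_i(I)=|I|\,\omega_k(I).$$
The effect is that class $k$ moves less mass through places where classes with larger tolerances are concentrated.

By (2.15) and (2.16), for $i\in R_k$ and every $h$,
$$\sum_{|J|=h}|d_i(J)|\,\omega_k(J)^2\lesssim1+\sum_{j\le k}2^{(k-j)/2}a_k/a_j\lesssim1. \tag{2.17}$$
If $|J|=h$ and $\ell_i(J)\ge H$, then $\omega_k(J)\ge\max(1,H/h)$. Orthogonality of the $\chi_J$ and (2.17) therefore give
$$\int\psi_{i,H}^2\lesssim a_k\sum_hh^{-1}\min(1,h^2/H^2)\lesssim a_k/H .$$

Also $|d_i(J)|\omega_k(J)\lesssim a_k^{1/2}$ by (2.17), so $|d_i(J)|/|J|\lesssim a_k^{1/2}/\ell_i(J)$. The value of $\ell_i$ at least doubles from an interval to its parent. Hence $\sup|\psi_{i,H}|\lesssim a_k^{1/2}/H$.

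Define
$$W_i(H)=N^{-1}\Big(\Big|\sum_{l=0}^N\psi_{i,H}(\xi_l)\Big|+\sup|\psi_{i,H}|\Big).$$
Since $\int\psi_{i,H}=0$, Bernstein's inequality yields, for $q\ge1$,
$$\|W_i(H)\|_q\lesssim\Big(\frac{a_k}{NH}\Big)^{1/2}\Big(q^{1/2}+\frac q{(NH)^{1/2}}\Big). \tag{2.18}$$

*Step 7. Proof of (2.14).* The definition of $g_{I,l}$ shows that
$$\sum_lw_{I,l}\le\frac{\#\{l:\xi_l\in I\}}{N|I|}\cdot\frac1N\sum_{i\in R}|d_i(I)|\,W_i(\ell_i(I)). \tag{2.19}$$
We bound this on the event that $(\xi_l)$ is good.

*Case 1. Short intervals.* Both $\#\{l:\xi_l\in I\}$ and $\sum_i|d_i(I)|$ are $\lesssim L^3$. Moreover $\sum_{I\ni t}|I|^{-1}\le n$ and $N\ge n/L^2$. So the short intervals contribute
$$\lesssim n^{-1}L^{10}\max_{i,I}W_i(\ell_i(I))$$
to the load. The maximum is over at most $n^2$ terms, each with $N\ell_i(I)\ge L^{-2}$. By (2.18) with $q=L$, its mean is $\lesssim a^{1/2}L^3$. This contribution obeys (2.14).

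*Case 2. Long intervals.* The first factor in (2.19) is now bounded. Write $\langle r\rangle=\max(r,1/r)$, and put
$$\Theta_k=\sum_H\langle H/h_k\rangle^{-1/8}\Big(\frac{NH}{a_k}\Big)^{1/2}\Big(\frac1{|R_k|}\sum_{i\in R_k}W_i(H)^4\Big)^{1/4}.$$
The sum is over powers of two $H\ge L^3/(2n)$, and $\Theta_k=0$ if $R_k$ is empty. Here $NH\ge L/2$, so (2.18) gives
$$\|\Theta_k\|_q\lesssim q^{1/2}\qquad\text{for }4\le q\le L. \tag{2.20}$$

Fix $k$, $t$ and a long interval $I\ni t$. Put
$$b_k=(a_kh_k)^{1/2},\qquad r=|I|/h_k,\qquad y=(Nh_k)^{-1}\sum_{i\in R_k}|d_i(I)| .$$
Apply Hölder's inequality with exponents $4/3$ and $4$. Using $|d_i(I)|\lesssim a_k$, $|R_k|/N\lesssim h_k/a_k$ and $\langle r\omega_k(I)\rangle\le\langle r\rangle\omega_k(I)$, we get
$$\frac1N\sum_{i\in R_k}|d_i(I)|W_i(\ell_i(I))\lesssim N^{-1/2}b_k\Theta_k\cdot y^{3/4}r^{-1/2}\langle r\rangle^{1/8}\omega_k(I)^{-3/8}. \tag{2.21}$$

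We have $y\lesssim1$ and $y\le\lambda_k(I)/h_k$. It follows that $y\lesssim\min(r,1)$ and $y\le M_k(t)\max(r,1)$. Use these two bounds with exponents $11/16$ and $1/16$:
$$y^{3/4}r^{-1/2}\langle r\rangle^{1/8}\lesssim M_k(t)^{1/16}\langle r\rangle^{-1/16}.$$
Recall that $M_k\le\varphi_k$, that $M_k\lesssim1$, and that $\omega_k(I)\ge\max(1,\varphi_k(t))$. The sum of (2.21) over long $I\ni t$ is therefore
$$\lesssim N^{-1/2}b_k\Theta_k\min\{\varphi_k(t)^{1/16},\varphi_k(t)^{-3/8}\}.$$
Since $\varphi_{k'}\ge2^{(k'-k)/4}\varphi_k$ for $k'>k$, these minima have a bounded sum over $k$. Thus the long intervals contribute $\lesssim N^{-1/2}\max_kb_k\Theta_k$ to the load.

Finally, enumerate the classes as $k(1),k(2),\dots$ in decreasing order of $b_k$. We have $n^{1/2}b_k\le a_km_k^{1/2}+a^{1/2}L^{3/2}$. By (1.2) and the sentence following (2.9),
$$n^{1/2}b_{k(j)}[\log(j+1)]^{1/2}\lesssim\gamma+1+a^{1/2}L^2 .$$
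Apply Markov's inequality and (2.20) with $q=4+2\log j$, which is at most $L$ for large $n$. This gives
$$P\big(\Theta_{k(j)}>Cx[\log(j+1)]^{1/2}\big)\le j^{-2}x^{-4}\qquad(x\ge1).$$
Summing over $j$ and integrating in $x$,
$$E\max_kb_k\Theta_k\lesssim n^{-1/2}(\gamma+1+a^{1/2}L^2).$$
This establishes (2.14), and with it the theorem. $\square$

**PROOF OF COROLLARY 1.** By Theorems 1 and 2 we need only evaluate $\gamma$.

(i) Take every $\delta_i=\varepsilon/2$. Then $\gamma$ has order $\varepsilon n^{1/2}$.

(ii) For the upper bound take $\delta_i=\rho(F_i,F)$. Then
$$\gamma^2\le\sum e_k^2\le4\sum\delta_i^2\le4n\varepsilon^{\min(2,p)}.$$
For the lower bound take every $\delta_i=\varepsilon$ if $p\ge2$. If $p<2$, take $\lfloor n\varepsilon^p\rfloor$ tolerances equal to $1$ and the rest equal to $0$.

(iii) Here $e_k\le2\varepsilon n^{1/2}$ for all $k$, and $e_k=0$ for $k>\log_2\varepsilon^{-1}$. Also $e_k\ge\varepsilon n^{1/2}$ for $1\le k\le\log_2\varepsilon^{-1}-1$. So $\gamma$ has order $\varepsilon(n\log\log\varepsilon^{-1})^{1/2}$. $\square$

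## 3. Linear combinations of functions of order statistics

Let $\beta_{(1)}\le\dots\le\beta_{(n)}$ be the ordered $\beta_i$. Consider
$$T_n=\sum_{j=1}^nc_j\,g(\beta_{(j)}),\qquad\sum_j|c_j|\le1,\qquad|g(s)-g(t)|\le|s-t|. \tag{3.1}$$
Up to scale, this covers bounded scores together with finitely many sample quantiles. The scores need no regularity, but $g$ must be Lipschitz. Let $T_n^0$ be the same statistic computed from an i.i.d. uniform sample.

**THEOREM 3.** *Let $0<\varepsilon\le1$.*

(i) *If $\max_{i,j}\rho(F_i,F_j)\le\varepsilon$, there is a coupling with*
$$E\sup n^{1/2}|T_n-T_n^0|\le C(\varepsilon+n^{-1/2}\log n),$$
*where the supremum is over all statistics (3.1).*

(ii) *For some such row and some statistic (3.1), every coupling has*
$$E\,n^{1/2}|T_n-T_n^0|\ge c\varepsilon .$$

**PROOF.** (i) The supremum is at most $\rho(Y_n,V_n)$, so Theorem 2(i) applies.

(ii) Use the row of Theorem 1 with every $\delta_i=\varepsilon/2$. There is then a single set $S_k'$. Its length $\pi$ lies in $[1/3,1/2]$, and its intervals have a common length $2b$ of order $\varepsilon$. Take $c_j=1/n$, and let $g$ be the distance to the complement of $S_k'$.

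The statistics $n^{1/2}T_n$ and $n^{1/2}T_n^0$ have the same mean. Their variances are $\pi b^2/12$ and $\pi b^2/3-\pi^2b^2/4\ge5\pi b^2/24$, and their fourth central moments are $\lesssim b^4$. In any coupling their difference $\theta$ therefore satisfies
$$cb\le\|\theta\|_2\le\|\theta\|_1^{1/3}\|\theta\|_4^{2/3}\lesssim\|\theta\|_1^{1/3}b^{2/3}.$$
Hence $\|\theta\|_1\ge c\varepsilon$. $\square$

The two bounds of Theorem 3 have the same order when $\varepsilon\ge n^{-1/2}\log n$. We do not know whether the logarithmic term is needed in Theorem 2(i) or Theorem 3(i), where no bridge is involved. By (2.5) it is needed in Theorem 2(ii).
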